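# Universal insurance: exponential coverage is the threshold for compression and entropy estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*— Let $\mathcal P$ be a class of *i.i.d.* sources over the natural numbers, each of finite entropy. Santhanam and Anantharam showed that among insurability, weak compressibility and entropy estimation, no two properties of $\mathcal P$ force the third. We determine how slowly the premiums can grow in such counterexamples.**

**Suppose an insurer can make its ruin probability arbitrarily small while covering at most $e^{\rho n}$ possible losses at time $n$, for one fixed $\rho$. The covered losses may depend on the past in any way. We prove that this is possible if and only if $\mathcal P$ admits both entropy estimation and data-derived weak compression. The threshold is exact: any nondecreasing bound on the premiums that is not $e^{O(n)}$ allows either conclusion to fail.**

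**The proof rests on a lower bound on ruin. If $e^{-h}$ is the best survival probability that can be guaranteed with coverage $e^{\rho n}$, then $\rho h\le G\le\rho(h+h^2/2)$, where $G$ is a single letter measure of the codelength hidden in rare symbols. The first inequality is an equality for data-derived weakly compressible classes. In the second, the constant $1/2$ cannot be reduced, and the quadratic order is attained for large $h$.**

**Keywords:** insurance, entropy estimation, universal compression, pointwise convergence, list prediction.

Over an infinite alphabet, the sample size an estimator needs usually depends on the unknown source. Santhanam and Anantharam [1] proposed to accept this dependence, provided the data reveal when the sample is large enough. They compared three tasks: bounding all future samples (insurance), compression, and entropy estimation. Their examples show that an insurable class may be incompressible, and may have an entropy that cannot be estimated. They asked for the hierarchy among these tasks.

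Their insurer may charge arbitrarily high premiums. We show that the hierarchy changes when the premiums are limited to exponential growth, and that no weaker limit changes it.

Throughout, $\mathbb N=\{1,2,\ldots\}$, logarithms are natural, and $\mathcal P$ is a class of distributions over $\mathbb N$, **each of finite entropy**. We write $p$ both for a distribution and for the corresponding *i.i.d.* measure.

### A. Formulations

*1) Insurability:* A premium $a$ covers the losses $1,\ldots,\lfloor a\rfloor$. Compression and entropy do not depend on how the symbols are labeled, so we measure an insurer by the number of losses it covers and let it cover any finite set.

**Definition 1.** A *scheme* $\Phi$ assigns to each string $x^n$ either a finite subset of $\mathbb N$, in which case it has *entered*, or $\mathbb N$ itself. It must enter with probability 1 under every $p\in\mathcal P$, and cannot leave afterwards. It *survives* if $X_{n+1}\in\Phi(X^n)$ for all $n$. It has *exponent* $\rho$ if $|\Phi(x^n)|\le e^{\rho n}$ whenever it has entered. The *hazard* $h(\rho)\in[0,\infty]$ of $\mathcal P$ is given by
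$$e^{-h(\rho)}=\sup_{\Phi\text{ of exponent }\rho}\ \inf_{p\in\mathcal P}\ p(\Phi\text{ survives}).$$
The class is *insurable with exponent* $\rho$ if $h(\rho)=0$. □

Without the restriction on size, this is insurability in the sense of [1], [2].

*2) Entropy estimation:* We use the notion of [1].

**Definition 2.** Accuracy $\epsilon$ is *attainable* if for every $\eta>0$ there are a stopping time $\tau$ and an estimate $\hat H(X^\tau)$ such that, for all $p\in\mathcal P$, $\tau$ is almost surely finite and $p(|\hat H-H(p)|>\epsilon)<\eta$. The class *admits entropy estimation* if every $\epsilon>0$ is attainable. □

*3) Compression:* Let $D_n(p\|Q)$ be the KL divergence between the length-$n$ marginals of $p$ and of a measure $Q$. The class is *weakly compressible* if some $Q$ has $D_n(p\|Q)/n\to0$ for all $p\in\mathcal P$. By Kieffer's theorem [4] (see also [1, Section II]), this holds iff some distribution $q$ over $\mathbb N$ satisfies
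$$\mathbb E_p\log\frac1{q(X_1)}<\infty\quad\text{for all }p\in\mathcal P.\tag{1}$$
The version in which the data certify convergence is from [3].

**Definition 3.** The class is *data-derived weakly compressible* (*d.w.c.*) if there is a measure $Q$ with the following property. For all $\epsilon,\eta>0$ there is a stopping time $\tau$ such that, for all $p\in\mathcal P$, $\tau$ is almost surely finite and $p(\exists n\ge\tau: D_n(p\|Q)>\epsilon n)<\eta$. □

### B. Connections

Insurability was characterized in [2]. The *d.w.c.* classes were characterized in [3], where they were also shown to be insurable. The converse fails by the examples of [1]. A general theory of such stopping problems appears in [5]. None of these characterizations limits the size of the premiums. We prove that
$$\text{insurable with some exponent}\iff \textit{d.w.c.}\text{ and admits entropy estimation}$$
(Theorem 7), and that no faster growth can be allowed on the left (Theorem 9).

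The main step is a lower bound on the hazard (Theorem 6). If the covered sets were fixed in advance, or were intervals $\{1,\ldots,a\}$, one could encode each symbol through the time at which it becomes covered. A general scheme can instead use the rare symbols it has seen to locate those it has not, and then there is no fixed code to read off. We bound what the insurer can gain in this way, and show that the gain does occur (Theorem 10).

## I. Entropy Estimation and Universal Compression

### A. Preliminaries

*a) Local quantities:* Neighborhoods are open subsets of $\mathcal P$ in the $\ell_1$ distance. A *code* is a function $q\ge0$ on $\mathbb N$ with total mass at most 1. For $U\subseteq\mathcal P$ and a finite $F\subset\mathbb N$, put
$$C(U,F,q)=\sup_{p'\in U}\sum_{x\notin F}p'(x)\log\frac1{q(x)}.$$
With $U$ ranging over neighborhoods of $p$, define
$$G(p)=\inf_{U,F,q}C(U,F,q),\qquad \Delta(p)=\inf_U\sup_{p'\in U}H(p')-H(p),$$
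$$T(p)=\inf_{U,Q}\ \limsup_{n\to\infty}\ \sup_{p'\in U}\frac1nD_n(p'\|Q).$$
Let $G,\Delta,T$ be their suprema over $p\in\mathcal P$. We call $G$ the *hidden codelength*. It is a local, cross entropy analog of the tail redundancy of Hosseini and Santhanam [6]. The quantity $\Delta$ measures the discontinuity of entropy, a phenomenon studied in [7]. The main theorem of [3] states that
$$\mathcal P\text{ is }\textit{d.w.c.}\iff T=0.\tag{2}$$

Enlarging $F$ or shrinking $U$ cannot increase $C(U,F,q)$. For any $\delta>0$ we may therefore assume that $p'(F^c)\le\delta$ throughout $U$.

The function $H_F(p)=\sum_{x\in F}p(x)\log(1/p(x))$ is continuous, so $H=\sup_FH_F$ is lower semicontinuous. If $p(F^c)\le\delta\le1/e$, the log sum inequality gives, for every code $q$,
$$H(p)\le H_F(p)+\sum_{x\notin F}p(x)\log\frac1{q(x)}+\delta\log\frac1\delta.\tag{3}$$

*b) Locating the source:* The next lemma is the covering argument of [2], [3], in the form we need.

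**Lemma 1.** Assign a neighborhood $U_p$ to each $p\in\mathcal P$, and let $\delta>0$. There are a stopping time $\tau$ and a choice $\hat p(X^\tau)\in\mathcal P$ such that, under every $p\in\mathcal P$, $\tau<\infty$ almost surely and $p\in U_{\hat p}$ with probability at least $1-\delta$.

**Proof** Let $U_p$ contain the ball of radius $6r_p$ about $p$. Pick a finite $F_p$ with $p(F_p^c)<r_p$, and let $d_p$ be the $\ell_1$ distance restricted to $F_p$. Since $\|p'-p\|_1\le2d_p(p',p)+2p(F_p^c)$, every $p'\in\mathcal P$ with $d_p(p',p)<2r_p$ lies in $U_p$.

The open sets $\{p':d_p(p',p)<r_p\}$ cover the separable metric space $\mathcal P$. Take a countable subcover with centers $p_j$, and abbreviate $d_{p_j},r_{p_j}$ to $d_j,r_j$. Let $e_n$ be the empirical distribution of $X^n$. By Hoeffding's inequality there is $n_j$ such that, for every $p$,
$$p\big(\exists n\ge n_j:\ d_j(e_n,p)\ge r_j\big)\le\delta2^{-j}.$$
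Stop at the first $n$ for which some $j$ has $n\ge n_j$ and $d_j(e_n,p_j)<r_j$, and output $p_j$ for the least such $j$. The rule stops by the strong law of large numbers. Outside the displayed events, its output satisfies $d_j(p,p_j)<2r_j$. □

### B. Characterization

Empirical bounds on entropy under moment assumptions are given in [8]. The following criterion for arbitrary classes is a routine consequence of Lemma 1, in the spirit of [5].

**Proposition 2.** Accuracy $\epsilon$ is attainable if $\epsilon>\Delta/2$, and is not if $\epsilon<\Delta/2$. Hence $\mathcal P$ admits entropy estimation iff $\Delta=0$.

**Proof** Let $\epsilon>\Delta/2$. By lower semicontinuity and the definition of $\Delta$, each $p$ has a neighborhood on which $H$ is within $\epsilon$ of $H(p)+\Delta/2$. Apply Lemma 1 and output $H(\hat p)+\Delta/2$.

Now let $\Delta(p)>2\epsilon$, and suppose an estimator works with $\eta=1/4$. For some $n$, the event that it stops by time $n$ with $|\hat H-H(p)|\le\epsilon$ has probability above $1/2$ under $p$. The same holds under all $p'$ close enough to $p$. One such $p'$ has $H(p')>H(p)+2\epsilon$, a contradiction. □

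**Lemma 3.** For all $p\in\mathcal P$,
$$\max\{\Delta(p),T(p)\}\le G(p)\le\Delta(p)+T(p).$$

**Proof** Let $\gamma>G(p)$ and $0<\delta<1/e$. Choose $U,F,q$ with $C(U,F,q)\le\gamma$ and $p'(F^c)\le\delta$ on $U$. By (3) and the continuity of $H_F$, we have $\Delta(p)\le\gamma+\delta\log(1/\delta)$.

Next take a distribution $q'\ge q/2$ of full support, and put $r=(1-\delta)p+\delta q'$. For $p'\in U$,
$$D(p'\|r)\le\sum_{x\in F}p'(x)\log\frac{p'(x)}{r(x)}+\gamma+\delta\log\frac2\delta.$$
The sum is continuous in $p'$, and at $p'=p$ it is at most $-\log(1-\delta)$. Taking $Q$ to be *i.i.d.* $r$ and letting $\delta\to0$ completes the left inequality.

For the right inequality, let $t>T(p)$ and $d>\Delta(p)$. There are $U$, $Q$ and $n$ such that
$$\mathbb E_{p'}\log\frac1{Q(X^n)}\le n\big(H(p)+d+t\big)\quad\text{for all }p'\in U.\tag{4}$$
Keeping $n$ fixed, choose $F$ and shrink $U$ so that $np'(F^c)\le\delta$ and $H_F(p')\ge H(p)-\delta$ on $U$. For $x\notin F$, let $q(x)$ be the $Q$-probability that exactly one entry of $X^n$ lies outside $F$, and that this entry is $x$. Then $q$ is a code.

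The strings with exactly one entry outside $F$ contribute at least
$$np'(F)^{n-1}\sum_{x\notin F}p'(x)\log\frac1{q(x)}$$
to the left side of (4). By $\log y\ge1-1/y$, the strings in $F^n$ contribute at least
$$\sum_{x^n\in F^n}p'(x^n)\log\frac1{p'(x^n)}+p'(F)^n-1\ \ge\ np'(F)^{n-1}H_F(p')-\delta.$$
All other contributions are nonnegative. Therefore
$$(1-\delta)\big(H(p)-\delta+C(U,F,q)\big)\le H(p)+d+t+\delta.$$
Letting $\delta\to0$ gives $G(p)\le d+t$. □

## II. Insurability

### A. From codes to schemes

**Theorem 4.** Suppose $G<\infty$. Then $\mathcal P$ is weakly compressible, and $\mathbb N$ can be relabeled so that the following holds. For all $\rho>0$ and $s>G/\rho$, some scheme that charges the premium $e^{\rho n}$ from its entry onwards survives with probability at least $e^{-s}$ under every $p\in\mathcal P$. In particular, $h(\rho)\le G/\rho$.

**Proof** For each $k\ge1$, cover $\mathcal P$ by countably many open sets $U$, each having some $F$ and $q$ with $C(U,F,q)<G+1/k$. Let $q^*$ be a distribution of full support that dominates a positive multiple of each of these countably many codes.

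If $q^*\ge wq$, replacing $q$ by $q^*$ adds at most $\sup_{p'\in U}p'(F^c)\log(1/w)$ to $C$. Near any given source, this can be made arbitrarily small. So for all $\gamma>G$ and $0<\delta<1$, every $p$ has a neighborhood $U_p$ and a finite set $F_p$ with
$$C(U_p,F_p,q^*)\le\gamma,\qquad p'(F_p^c)\le\delta\ \text{ on }U_p.$$
In particular, $q^*$ satisfies (1).

Relabel $\mathbb N$ so that $q^*$ is nonincreasing. Then $x\le1/q^*(x)$, as in [9]. Choose $n_p\ge1$ with $F_p\subseteq[1,e^{\rho n_p}]$. For $p'\in U_p$ and $n\ge n_p$, the numbers $\epsilon_n=p'(X_1>e^{\rho n})$ are at most $\delta$, and
$$\sum_{n\ge n_p}\epsilon_n\le\sum_{x\notin F_p}p'(x)\frac{\log x}{\rho}\le\frac\gamma\rho.$$
Apply Lemma 1 and enter at time $\max\{\tau,n_{\hat p}\}$. The later samples are independent of the past, and $1-\epsilon_n\ge e^{-\epsilon_n/(1-\delta)}$. So the scheme survives with probability at least
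$$(1-\delta)\exp\Big(-\frac{\gamma}{\rho(1-\delta)}\Big).$$
Take $\gamma$ close to $G$ and $\delta$ small. □

### B. A bound on survival

Fix a source $p$. Suppose that each symbol $x$ has a stopping time $N(x)\in\{0,1,\ldots,\infty\}$, to be thought of as the first time it is covered. Define the events
$$S_n=\{N(X_i)<i\text{ for all }i\le n\},\qquad S=\bigcap_nS_n,$$
and the random variables
$$\Lambda_n=\sum_{x:N(x)>n}p(x),\qquad \sigma_n=\sum_{i<n}\Lambda_i,\qquad Y_n=\sum_{i=1}^n\Lambda_{i-1}N(X_i).$$
Note that
$$\sigma_n=\sum_xp(x)\min\{N(x),n\}\ge n\Lambda_n.\tag{5}$$
Here $\sigma_n$ is the risk accumulated by time $n$. The term $Y_n$ will account for the information that observed symbols carry about symbols still uncovered.

**Lemma 5.** For every $s\ge0$,

(a) $p(S\text{ and }\sigma_\infty>s)\le e^{-s}$;

(b) $p(S\text{ and }\sigma_\infty+Y_\infty>s+s^2/2)\le e^{-s}$.

**Proof** Given $X^n$, the event $B=\{N(X_{n+1})>n\}$ has probability $\Lambda_n$. Since $(1-\Lambda_n)e^{\Lambda_n}\le1$, the process $\mathbf 1_{S_n}e^{\sigma_n}$ is a supermartingale. This gives (a).

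For (b) we first show that, for $u\ge1$ and real $d\le u-1$,
$$\exp\big(u-\sqrt{u^2-2d}\big)\le1+\frac du+c(u)d^2,\qquad c(u)=\frac{3/4+1/(2u)}{(u-1/2)^2}.\tag{6}$$
Put
$$z=u-\sqrt{u^2-2d}=\frac{2d}{u+\sqrt{u^2-2d}}.$$
The square root is at least $u-1$, so $z\le1$ and $|z|\le|d|/(u-1/2)$. Also $z=d/u+z^2/(2u)$. Now (6) follows from $e^z\le1+z+3z^2/4$, which holds for $z\le1$. We will also use
$$(u-1)c(u)\le1/u,\tag{7}$$
which rearranges to $u^2-3u+3\ge0$.

Let $g=s+s^2/2$, and let $\nu$ be the first $n$ with $\sigma_n+Y_n>g$. For $n\le\nu$, define on $S_n$
$$u_n=\sqrt{(1+\sigma_n)^2+2(g-\sigma_n-Y_n)},\qquad Z_n=e^{1+\sigma_n-u_n},$$
and let $Z_n=0$ off $S_n$. We claim that $Z_{n\wedge\nu}$ is well defined and is a supermartingale.

Condition on a value of $X^n$ in $S_n\cap\{\nu>n\}$, and drop the subscript $n$. Then $u\ge1+\sigma$. The variable $V=\min\{N(X_{n+1}),n\}$ lies in $[0,n]$ and has mean $\sigma$ by (5), so its variance is at most $\sigma(n-\sigma)$. Put $d=\Lambda(V-\sigma)$. By (5), $d\le n\Lambda\le\sigma\le u-1$. Off $B$ we have $N(X_{n+1})=V$, and so
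$$u_{n+1}^2=u^2+2\sigma\Lambda+\Lambda^2-2\Lambda V\ge u^2-2d>0.$$
On $B$ we have $V=n$. Since $d$ has mean zero,
$$\mathbb E[d\,\mathbf 1_{B^c}]=-\Lambda^2(n-\sigma),\qquad \mathbb E[d^2]\le\Lambda^2\sigma(n-\sigma).$$
By (6), (7) and $\sigma\le u-1$,
$$\mathbb E\big[\mathbf 1_{B^c}e^{u-u_{n+1}}\big]\le1-\Lambda-\Lambda^2(n-\sigma)\Big(\frac1u-\sigma c(u)\Big)\le1-\Lambda.$$
Thus the conditional mean of $Z_{n+1}/Z_n$ is at most $e^\Lambda(1-\Lambda)\le1$, which proves the claim.

Finally, $Z_0=e^{1-\sqrt{1+2g}}=e^{-s}$, while $Z_\nu\ge1$ on $S\cap\{\nu<\infty\}$. The maximal inequality for nonnegative supermartingales gives (b). □

### C. From schemes to codes

**Theorem 6.** For every $\rho>0$, the hazard $h=h(\rho)$ satisfies
$$\Delta\ \le\ \rho h\ \le\ G\ \le\ \rho\Big(h+\frac{h^2}2\Big).$$
If $\mathcal P$ is *d.w.c.*, then $\Delta=\rho h=G$, so the minimax ruin probability is exactly $1-e^{-\Delta/\rho}$.

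**Proof** The middle inequality is Theorem 4. If $\mathcal P$ is *d.w.c.*, then $G=\Delta$ by (2) and Lemma 3. It remains to prove the two outer inequalities.

Let $\Phi$ have exponent $\rho$ and survive with probability at least $e^{-s_0}>0$ under every source. Fix $p_0\in\mathcal P$. It suffices to show that $\Delta(p_0)\le\rho s_0$ and $G(p_0)\le\rho(s_0+s_0^2/2)$.

*1) Covering times:* Fix $0<\delta<e^{-s_0}/3$, and set
$$e^{-s}=e^{-s_0}-3\delta,\qquad \rho'=\rho+\delta,\qquad \kappa=\log\frac{1+\delta}{1-\delta}.$$
Choose $n_0$ so large that $\sum_{n\ge n_0}e^{-\delta n}\le\delta$, and that $\Phi$ enters by time $n_0$ with $p_0$-probability above $1-\delta$. Choose a finite subset $F$ of the support of $p_0$ with $n_0p_0(F^c)<\delta$. There is a neighborhood $U$ of $p_0$ in which every $p$ satisfies
$$p(\Phi\text{ enters by }n_0)>1-\delta,\qquad n_0p(F^c)<\delta,\qquad p\le(1+\delta)p_0\text{ on }F.$$

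Put $N(x)=0$ for $x\in F$. For $x\notin F$, let $N(x)$ be the first $n\ge n_0$ at which $\Phi(X^n)$ is finite and contains $x$. At most $e^{\rho n}$ symbols outside $F$ have $N(x)=n$. So along every sequence,
$$\sum_{x\notin F}e^{-\rho'N(x)}\le\delta.\tag{8}$$
The event $S$ occurs if $\Phi$ enters by time $n_0$, the first $n_0$ samples lie in $F$, and $\Phi$ survives. Hence
$$p(S)\ge e^{-s_0}-2\delta=e^{-s}+\delta\quad\text{for all }p\in U.\tag{9}$$

*2) Entropy:* Let $p\in U$. By (9) and Lemma 5(a), some sequence has $\sum_xp(x)N(x)=\sigma_\infty\le s$. For that sequence, $e^{-\rho'N(x)}$ defines a code on $F^c$ by (8). Then (3) gives
$$H(p)\le H_F(p)+\rho's+\delta\log(1/\delta).$$
Let $p\to p_0$ and then $\delta\to0$ to obtain $\Delta(p_0)\le\rho s_0$.

*3) One code for all of $U$:* The code just used depends on $p$. To remove this dependence, we run the scheme on simulated data. By (8), there is a probability measure $M$ on sequences whose conditional probabilities satisfy
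$$M(x\mid X^n)\ge\begin{cases}(1-\delta)p_0(x)&\text{if }x\in F,\\ e^{-\rho'N(x)}&\text{if }x\notin F\text{ and }N(x)\le n.\end{cases}$$
Define
$$q(x)=\mathbb E_M\,e^{-\rho'N(x)}\quad\text{for }x\notin F,$$
and $q=0$ on $F$. This is a code by (8), and it does not depend on $p$.

Let $p\in U$. On $S_n$ we have
$$M(X^n)\ge p(X^n)\exp\Big(-\kappa n-\rho'\sum_{i\le n}N(X_i)\Big).$$
The event $S_n\cap\{N(x)=n\}$ is determined by $X^n$. Summing over its strings and then over $n$, we obtain for $x\notin F$
$$q(x)\ge\mathbb E_p\big[\mathbf 1_Se^{-L(x)}\big],\qquad L(x)=(\rho'+\kappa)N(x)+\rho'\sum_{i\le N(x)}N(X_i).$$

Let $E$ be the event that $S$ occurs and $\sigma_\infty+Y_\infty\le s+s^2/2$. By (9) and Lemma 5(b), $p(E)\ge\delta$. Jensen's inequality gives
$$\log\frac1{q(x)}\le\log\frac1\delta+\mathbb E_p[L(x)\mid E].$$
Exchanging the order of summation, on $E$ we have
$$\sum_xp(x)L(x)=(\rho'+\kappa)\sigma_\infty+\rho'Y_\infty\le(\rho'+\kappa)\Big(s+\frac{s^2}2\Big).$$
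Since $p(F^c)\le\delta$, it follows that
$$G(p_0)\le C(U,F,q)\le\delta\log\frac1\delta+(\rho'+\kappa)\Big(s+\frac{s^2}2\Big).$$
Let $\delta\to0$. □

For example, suppose a single scheme of exponent $\rho$ has ruin probability at most $\eta$ under every source. By Proposition 2, entropy can then be estimated to any accuracy above $\frac\rho2\log\frac1{1-\eta}$, with arbitrarily high confidence.

### D. Characterization

**Theorem 7.** The following are equivalent.

1) $\mathcal P$ is insurable with exponent $\rho$ for some $\rho>0$.
2) $\mathcal P$ is *d.w.c.* and admits entropy estimation.
3) After one relabeling of $\mathbb N$, for every $\rho>0$ the class is insurable by schemes that charge the premium $e^{\rho n}$ from their entry onwards.

**Proof** By (2), Proposition 2 and Lemma 3, statement 2) is equivalent to $G=0$. Statement 1) implies $G=0$ by Theorem 6, and $G=0$ implies 3) by Theorem 4. Clearly 3) implies 1). □

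Weak compression corresponds to a weaker demand on the same insurer.

**Corollary 8.** $\mathcal P$ is weakly compressible iff some scheme $\Phi$ satisfies, for every $p\in\mathcal P$,
$$p\Big(\Phi\text{ survives and }\limsup_n\frac1n\log|\Phi(X^n)|<\infty\Big)>0.$$

**Proof** Given $\Phi$, let $\Phi_j$ enter at the later of time $j$ and the entry of $\Phi$. It then outputs $\Phi(X^n)$ if this set has at most $e^{jn}$ elements, and the empty set otherwise. Let $\mathcal P_j$ consist of the sources under which $\Phi_j$ survives with probability at least $1/j$. Then $\mathcal P=\bigcup_j\mathcal P_j$. By Theorems 6 and 4, each $\mathcal P_j$ has a distribution $q_j$ satisfying (1). The mixture $\sum_j2^{-j}q_j$ satisfies (1) for $\mathcal P$.

Conversely, take $q$ of full support in (1), and relabel so that $q$ is nonincreasing. Then $\mathbb E_p\log X_1<\infty$, so $\sum_np(X_1>e^n)<\infty$. Enter at the first $n\ge1$ with $X_1\le e^n$, and charge $e^n$ thereafter. Given $X_1$, the survival probability is a convergent product of positive factors, hence positive. □

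## III. Connections

We now show how far these results can be improved. The first two examples are rescalings of the classes $\mathcal I$ and $\mathcal J$ of [1].

**Theorem 9.** Let $a_n\ge1$ be nondecreasing, with $\limsup_n\frac1n\log a_n=\infty$. There are two classes, each insurable with premiums $a_n$, such that the first admits entropy estimation but is not weakly compressible, while the second is *d.w.c.* but has no attainable accuracy.

The other two examples concern the quadratic term in Theorem 6.

**Theorem 10.** Fix $\rho>0$.

(a) For every $s>0$ there is a class with $h(\rho)\le s$ and $G\ge\rho(s+s^2/4)$.

(b) For every $0\le c<1/2$ there is a class with $G>\rho\big(h(\rho)+c\,h(\rho)^2\big)$.

All these classes are insurable, are weakly compressible, and admit entropy estimation.

### A. Superexponential premiums, entropy estimation, but not weakly compressible

Choose integers $2\le n_1<n_2<\cdots$ such that $b_k=2^{4^kn_k}$ satisfies $2b_k\le a_{n_k}$. Let
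$$B_k=\{b_k+1,\ldots,2b_k\},\qquad w_k=2^{-k}/n_k.$$
The sets $B_k$ are disjoint, and $w_k\log b_k=2^k\log2$. The first class consists of all distributions that give mass $w_k$ to one element of each $B_k$, and the remaining mass to 1.

*1) Insurable:* Enter at time $n_K$ and charge $a_n$. Ruin requires, for some $k>K$, an element of $B_k$ among the first $n_k$ samples. This has probability at most $\sum_{k>K}n_kw_k=2^{-K}$.

*2) Entropy estimation:* All members have the same entropy, which is finite because $w_k\le2^{-k}$.

*3) Not weakly compressible:* Given $q$, pick $x_k\in B_k$ with $q(x_k)\le1/b_k$. The member that uses these points has $\mathbb E_p\log(1/q(X_1))\ge\sum_kw_k\log b_k=\infty$, so (1) fails.

### B. Superexponential premiums, d.w.c., but no entropy estimation

The second class consists of the point mass $p_0$ at 1 and the distributions $p_k=(1-w_k)p_0+w_k\mu_k$, where $\mu_k$ is uniform on $B_k$.

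*1) Insurable:* The preceding scheme and bound apply unchanged.

*2) D.w.c.:* For $k\ge1$ the point $p_k$ is isolated, so $T(p_k)=0$. Any distribution $r\ge(1-\delta)p_0+\delta\sum_kw_k\mu_k$ has $D(p_0\|r)\le-\log(1-\delta)$ and
$$D(p_k\|r)\le-\log(1-\delta)+w_k\log(1/\delta).$$
Hence $T(p_0)=0$, and (2) applies.

*3) No entropy estimation:* We have $p_k\to p_0$ and $H(p_k)\ge2^k\log2$. So $\Delta=\infty$, and Proposition 2 completes the proof of Theorem 9. □

### C. All three properties, with a quadratic gain from learning

*1) A common construction:* Both classes of Theorem 10 consist of the point mass $p_0$ at 1, together with a finite family $\mathcal P_m$ for each sufficiently large $m\ge3$. Each family uses a finite alphabet, and these alphabets share only the symbol 1. As $m\to\infty$, the members of $\mathcal P_m$ tend to $p_0$ and their entropies tend to 0.

Such a class is countable, hence weakly compressible. It is compact, hence tight and insurable. Every member other than $p_0$ is isolated, so $\Delta=0$ and the class admits entropy estimation.

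In both constructions, the average of the members of $\mathcal P_m$ spreads mass $\lambda_j$ uniformly over a set $C_j$, where the sets $C_j$ are disjoint and depend on $m$. For any code $q$, the average of $\log(1/q)$ over $C_j$ is at least $\log|C_j|$. Given a neighborhood $U$ of $p_0$ and a finite $F$, for large $m$ we have $\mathcal P_m\subseteq U$ and every $C_j$ misses $F$. Therefore
$$G\ge\limsup_m\sum_j\lambda_j\log|C_j|.\tag{10}$$

For each $m$ we will give a rule that covers, at every time $n\ge0$, the symbol 1 and at most $e^{\rho n}/m^2$ other symbols. If this rule survives with probability at least $\pi_m$ under every member of $\mathcal P_m$, then
$$e^{-h(\rho)}\ge\liminf_m\pi_m.\tag{11}$$
To see this, fix $m_0$. Take the union of all the rules, and add the entire alphabets of the families with $m\le m_0$. Since $\sum_{m\ge3}m^{-2}<1/2$, this is a scheme of exponent $\rho$ if it enters at a large enough fixed time. It survives with probability at least $\inf_{m>m_0}\pi_m$.

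*2) The class for (a):* We let frequent symbols spell out most of a much rarer one, using a Reed–Solomon code [10]. Let $K$ be the field with $2^{\lfloor\rho m/\log2\rfloor}$ elements, fix $I\subset K$ with $|I|=m^3$, and put $\ell=\lfloor sm/2-m^{2/3}\rfloor$.

A member of $\mathcal P_m$ is indexed by a polynomial $f$ over $K$ of degree less than $\ell$ and a word $w\in K^m$. It assigns

- total mass $\lambda_1=s/(2m)$ uniformly to the *hints* $(i,f(i))$, $i\in I$;
- mass $\lambda_2=s/(2m^2)$ to the single symbol $(f,w)$;
- the remaining mass to 1.

Its entropy is $O((\log m)/m)$.

*3) Hidden codelength:* Here $C_1=I\times K$, and $C_2$ is the set of all $|K|^{\ell+m}$ pairs $(f,w)$. By (10),
$$G\ge\frac{\rho s}2+\frac{\rho s}2\Big(\frac s2+1\Big)=\rho\Big(s+\frac{s^2}4\Big).$$

*4) Hazard:* From time $t_1=m+\lceil\sqrt m\rceil$, cover $C_1$. From time $t_2=m^2+m$, if hints at $\ell$ distinct points have been seen, interpolate $f$ from the first $\ell$ of them and cover $(f,w)$ for every $w$. At time $n$ the rule covers at most
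$$e^{\rho n}\big(m^3e^{-\rho\sqrt m}+e^{-\rho m}\big)\le e^{\rho n}/m^2$$
symbols besides 1, for large $m$.

The rule survives if three events occur: no hint appears by time $t_1$, the symbol $(f,w)$ does not appear by time $t_2$, and $\ell$ distinct hints appear by time $t_2$. The first two hold together with probability
$$(1-\lambda_1-\lambda_2)^{t_1}(1-\lambda_2)^{t_2-t_1}\to e^{-s}.$$
The number of hints by time $t_2$ has mean at least $sm/2$ and variance $O(m)$. The probability that some hint repeats is at most $t_2^2\lambda_1^2/m^3=O(1/m)$. By Chebyshev's inequality, the third event has probability tending to 1. Now (11) gives $h(\rho)\le s$, proving (a).

### D. All three properties, and the constant 1/2

*1) The class for (b):* Choose integers $k,R\ge3$ with
$$\beta=\frac12\Big(1-\frac1k\Big)\Big(1-\frac2R\Big)>c,$$
and let $\gamma>0$ be small. Let $K$ be a set of $\lfloor e^{\rho m}\rfloor$ letters. A member of $\mathcal P_m$ is indexed by a word $\theta\in K^{R^k}$. For $1\le j\le k$, its *level $j$ symbol* is the prefix of $\theta$ of length $R^j$, and has mass $\lambda_j=\gamma/(kmR^j)$. The remaining mass is at 1. The entropy is again $O((\log m)/m)$.

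*2) Hidden codelength:* Here $C_j=K^{R^j}$, so (10) gives $G\ge\rho\gamma$.

*3) Hazard:* Put $t_j=(m+\lceil\sqrt m\rceil)R^j$. Cover $C_j$ from time $t_j$. In addition, for each $l<j$, once a level $l$ symbol has been seen and $n\ge t_j-t_l$, cover all level $j$ extensions of the first such symbol. At time $n$ this uses at most $k^2$ sets, each of size at most $e^{\rho n-\rho\sqrt m}$. So the size requirement holds for large $m$.

The rule survives on each of the following pairwise disjoint events. The first is that, for every $j$, no level $j$ symbol appears by time $t_j$. Its probability tends to $e^{-\gamma}$.

There is one further event for each pair $l<j$. It requires that the first $t_k$ samples have exactly two entries other than 1: a level $l$ symbol at a position in $(t_l,\,t_j-t_l]$, and a level $j$ symbol at a position in $(t_j-t_l,\,t_j]$. Its probability is
$$\lambda_l(t_j-2t_l)\cdot\lambda_jt_l\cdot\Big(1-\sum_i\lambda_i\Big)^{t_k-2},$$
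whose limit is at least $(\gamma/k)^2(1-2/R)e^{-\gamma R^k}$.

Summing over the pairs and using (11),
$$e^{-h(\rho)}\ge e^{-\gamma}+\beta\gamma^2e^{-\gamma R^k}.$$
With $k$ and $R$ fixed, this gives $h(\rho)\le\gamma-\beta\gamma^2+O(\gamma^3)$. So for small $\gamma$,
$$h(\rho)+c\,h(\rho)^2\le\gamma-(\beta-c)\gamma^2+O(\gamma^3)<\gamma\le G/\rho.$$
This completes the proof of Theorem 10. □

These classes have $G>0$, and hence $h(\rho)>0$ for every $\rho$. So weak compressibility cannot replace *d.w.c.* in Theorem 7.

Theorem 10(a) also shows that the lower bound $h(\rho)\ge\sqrt{1+2G/\rho}-1$ is met within a factor $\sqrt2$ by classes with arbitrarily large $G$. The largest possible value of $G/(\rho h^2)$ as $h\to\infty$ therefore lies between $1/4$ and $1/2$. We have not determined it.
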